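# Lower Bounds and Minimax Signal Strength for Rank-Based Gaussian Copula Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian copula regression, a latent response is a linear function of $p$ Gaussian covariates plus noise of level $\sigma$, and every variable is seen through an unknown increasing transformation. Recent work shows that normal scores inherit estimation guarantees from the latent data. We determine how far this can extend to variable selection from $n$ observations. For coefficients with ordered magnitudes $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$, let $\mathcal W(\beta)=\sum_j|\beta|_{(j)}\sqrt{\log 2j}$. Suppose that $\beta$ is $s$-sparse, the design has sparse eigenvalues bounded above and below, and $n\gtrsim s\log p$. Then an exhaustive search recovers the support from the ranks, at any fixed confidence level, once every nonzero coefficient exceeds a constant multiple of
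$$\Big(\sigma+\frac{\mathcal W(\beta)}n\Big)\sqrt{\frac{\log p}n}.$$
Conversely, for independent covariates and $p\ge2s\ge8$, no rank-based procedure reliably locates a coefficient below this order. This holds for every profile of the other coefficients that is not dominated by its two largest entries. For a unit-variance response and $\|\beta\|_1\le B$, with $2\le B\le\sqrt s$, the minimax cost of ranking is therefore that of extra noise of level $B\sqrt{\log s}/n$.

## 1 Introduction

Let $Z\sim N_p(0,\Sigma)$ with $\operatorname{diag}(\Sigma)=\mathbf 1$, let $\xi$ be an independent standard normal variable, and let
$$Y=\beta^\top Z+\sigma\xi,\qquad \operatorname{Var}Y>0.\tag{1}$$
In Gaussian copula regression, $n$ independent copies of $(Y,Z)$ are observed after an unknown strictly increasing transformation of each coordinate. Our goal is to recover $S=\operatorname{supp}\beta$. A procedure is *rank-based* if it uses only the ranks within each of the $p+1$ columns, and possibly independent randomization.

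The problem is well understood when the latent data are observed. For a standard Gaussian design with $n\gtrsim s\log p$, the smallest coefficient must be of order $\sigma\sqrt{\log p/n}$ (Wainwright, 2009; Ndaoud & Tsybakov, 2020). Without noise, no minimal size is needed.

For ranks, Cai & Zhang (2018) prove sign consistency of a Kendall-based Lasso, under an incoherence condition, for coefficients of order $\sqrt{s\log p/n}$. The closest work to ours is Anonymous (2027). It shows that the normal-score correlation matrix lies within $O((\log p+\log\log n)/n)$ of the latent sample correlation matrix in max norm. It deduces the $\ell_2$ rate $(1+B)\sqrt{s\log p/n}$ when $\operatorname{Var}Y=1$ and $\|\beta\|_1\le B$. Zhao (2026) removes the factor $1+B$ and proves that the $\log\log n$ term is necessary. These regression guarantees do not improve as $\sigma\to0$. The information bounds of Hoff et al. (2014) concern fixed nonsingular models. Rejchel & Bogdan (2020) and Chen & Banerjee (2017) allow unknown transformations of only the response and only the covariates, respectively.

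We ask how accurately any rank-based procedure can imitate the latent data. Theorems 2.1 and 2.2 show that, for support recovery, ranking replaces $\sigma$ by
$$\sigma+\frac{\mathcal W(\beta)}n,\qquad \mathcal W(\beta)=\sum_{j\ge1}|\beta|_{(j)}\sqrt{\log2j}.\tag{2}$$
The upper bound assumes two-sided sparse eigenvalue bounds and $n\gtrsim s\log p$. The lower bound uses independent covariates and matches it for each coefficient profile not dominated by two entries. No logarithmic gap remains, and $s$ may be of order $n/\log p$. For example, $\mathcal W\asymp\sqrt{s\log s}$ for $s$ coefficients equal to $s^{-1/2}$, while $\mathcal W\asymp\log^{3/2}s$ for the coefficients $1/j$, $j\le s$. In fixed dimension and without noise, ranks resolve coefficients of order $n^{-3/2}$, whereas normal-score least squares can make errors of order $1/n$ (Proposition 4.2).

A parameter count suggests (2). Among $j$ independent covariates, a typical row has an entry of order $\sqrt{\log j}$. The $j$th most important transformation must therefore be learned on a range of that length. At resolution $\tau$ in the response, this takes about $|\beta|_{(j)}\sqrt{\log j}/\tau$ parameters, and $n$ rows can determine only about $n$ parameters in total.

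The lower bound makes the count rigorous by combining rank-preserving deformations of many columns until they cover all directions of $\mathbb R^n$. It uses a smooth prior as in the van Trees inequality (Gill & Levit, 1995), the Fisher information argument of Stam (1959) and Zamir (1998), and a resolvent identity in the style of Marchenko & Pastur (1967). The upper bound fits additive transformations, as in Breiman & Friedman (1985). It then compares responses within pairs of rows matched on the fitted index, an idea with antecedents in Han (1987) and Ahn & Powell (1993).

**Roadmap.** Section 2 states the two bounds and Section 3 proves them. Section 4 applies them to $\ell_1$ balls and to normal scores, and Section 5 discusses their limits. The lemmas are proved in Appendices A and B.

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=\Phi^{-1}$. The letters $Y$ and $Z$ also denote the latent data vector and matrix, with columns $Z_{\cdot j}$ and column submatrices $Z_T$. Positive constants $c,C$ may change between lines and are universal unless stated otherwise.

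## 2 Main results

Ranks are unchanged when $(\beta,\sigma)$ is multiplied by a positive number. The signal conditions below are homogeneous, so they need no normalization of $\operatorname{Var}Y$.

### 2.1 Lower bound

Let $\mathcal W_3$ denote the sum in (2) restricted to $j\ge3$.

**Theorem 2.1 (Lower bound for each profile).** *Let $s\ge4$, $p\ge2s$, $n\ge s\log p$, $\Sigma=I_p$ and $\sigma\ge0$. Fix $b=(b_1,\dots,b_{s-1},0,\dots,0)$ with $b_1\ge\dots\ge b_{s-1}\ge0$. Let $\beta=b+ae_J$, with $J$ uniform on $\{s,\dots,p\}$. If*
$$0<a\le c\Big(\sigma+\frac{\mathcal W_3(b)}n\Big)\sqrt{\frac{\log p}n},$$
*then every rank-based procedure, even one that knows $b$, $a$ and $\sigma$, misidentifies $J$ with probability at least $3/8$.*

### 2.2 Matching upper bound

For some $K\ge1$, assume
$$K^{-1}I\preceq\Sigma_{TT}\preceq KI\qquad\text{whenever }|T|\le2s.\tag{3}$$

**Theorem 2.2 (Adaptive support recovery).** *For $K\ge1$ and $\delta\in(0,1)$ there are constants $A,C_1$, depending only on $K$ and $\delta$, with the following property. Let $p\ge2$, $1\le s\le p$ and $n\ge As\log p$. There is a rank-based selector $\widehat S$, tuned only by $s,K,\delta$, such that $\mathbb P(\widehat S=S)\ge1-\delta$ whenever (3) holds, $|S|\le s$ and*
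$$\min_{j\in S}|\beta_j|\ge C_1\Big(\sigma+\frac{\mathcal W(\beta)}n\Big)\sqrt{\frac{\log p}n}.\tag{4}$$

**Corollary 2.3 (The threshold of a profile).** *In the model of Theorem 2.1, let $n\ge As\log p$ for a large universal $A$. Suppose that every nonzero $b_j$ is at least $a$, and that $\sum_{j\ge3}b_j\ge\epsilon b_1$ for some $\epsilon\in(0,1]$. Put*
$$a_0=\big(\sigma+\mathcal W(b)/n\big)\sqrt{\log p/n}.$$
*Rank-based support recovery with error probability at most $1/4$ is impossible if $a\le c\epsilon a_0$ and possible if $a\ge Ca_0$.*

The first claim follows from $\mathcal W(b)\le\mathcal W_3(b)+3b_1\le4\mathcal W_3(b)/\epsilon$. For the second, the rearrangement inequality gives $\mathcal W(\beta)\le\mathcal W(b)+a\sqrt{\log2s}$. For large $A$, the last term contributes at most $a/2$ to the right side of (4).

## 3 Proofs of the main results

### 3.1 Rank-preserving deformations

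Let $V$ be a random vector in $\mathbb R^n$, $\mathcal F$ a σ-field, and $\Pi$ an $\mathcal F$-measurable orthogonal projection. Call a square-integrable vector $\rho$ a *$\Pi$-weight* for $V$ given $\mathcal F$ if
$$\mathbb E[\Pi\nabla f(V)\mid\mathcal F]=\mathbb E[\rho f(V)\mid\mathcal F]$$
for all bounded $C^1$ functions $f$ with bounded gradient. When $\Pi=I$, we simply say *weight*. Taking $f=1$ shows that $\rho$ is conditionally centered. Put $\mathcal J(\rho)=\mathbb E[\rho\rho^\top\mid\mathcal F]$. A $\Pi$-weight remains one when a conditionally independent vector is added to $V$.

**Proposition 3.1 (Fisher information given the ranks).** *In the setting of Theorem 2.1, let $V=\sum_{j<s}b_jZ_{\cdot j}$ and $M=\mathcal W_3(b)>0$. There is a σ-field $\mathcal F$, built from these $s-1$ columns and auxiliary randomness, that contains their ranks and admits a weight $\rho$ for $V$ with*
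$$\mathbb P\{\operatorname{tr}\mathcal J(\rho)\le Cn^3/M^2\}\ge3/4.$$

We use three lemmas. The first moves one row at a time.

**Lemma 3.2 (Row moves).** *Let $g\in\{3,5\}$, $n\ge4$ and $1\le q\le n$. Let $V_0$ be a linear combination of $gq$ independent $N_n(0,I)$ columns, with all coefficients at least $b_*>0$. Put $\theta=n/(b_*q^{0.9})$. Given the ranks of these columns, $V_0$ has a weight $\rho_0$ such that*
$$\mathbb E\operatorname{tr}\mathcal J(\rho_0)\le Cn\theta^2\quad(g=3),\qquad \mathbb E\|\mathcal J(\rho_0)\|_F^2\le Cn\theta^4\quad(g=5).$$

The second moves blocks of neighboring entries in one column.

**Lemma 3.3 (Block moves).** *Let $z\sim N_n(0,I)$ and $R\ge1$. Let $d\ge\max(4,R^2)$ be an integer and put $h=R/d$. Suppose that $m_0=nh\phi(R)$ exceeds a large universal constant. There is a σ-field, built from $z$ and auxiliary randomness, that contains the ranks of $z$ and admits a $\Pi$-weight $\rho$ for $z$ with*
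$$\mathcal J(\rho)\preceq Ch^{-2}\Pi,\qquad \Pi\mathbf 1=0,\qquad\max_i\Pi_{ii}\le C/m_0,\qquad\mathbb E\operatorname{rank}\Pi\ge d/4.$$
*The law of $\Pi$ is invariant under conjugation by permutation matrices.*

The third shows that enough independent projections cover $\mathbb R^n$.

**Lemma 3.4 (Permuted projections).** *Let $H\succ0$ and finitely many orthogonal projections $\Pi_j$ be independent random $n\times n$ matrices. Suppose that each $\Pi_j$ has a permutation-invariant law, annihilates $\mathbf 1$, and has diagonal entries at most $\eta$. If*
$$\sum_j\mathbb E\operatorname{rank}\Pi_j\ge272n\qquad\text{and}\qquad\mathbb E\|H\|_F^2\le\frac n{24\eta},$$
*then $G=(H^{-1}+\sum_j\Pi_j)^{-1}$ satisfies $\mathbb P(\operatorname{tr}G\le2n)\ge3/4$.*

*Proof of Proposition 3.1.* Any of the $s-1$ columns not used below is included in $\mathcal F$. Let $c_0$ be a small constant. If $b_3\ge c_0M$, apply Lemma 3.2 to the first three columns and use Markov's inequality.

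Otherwise put $w_j=b_j\sqrt{\log2j}$, and let $k$ be the least index with $\sum_{j=3}^kw_j\ge M/2$. Since $1/2\le c_0k\sqrt{\log2k}$, choosing $c_0$ small makes $k$ exceed any prescribed constant. Monotonicity gives $b_j\le3M/j$ for $j\ge3$. Hence $w_3+w_4\le M/8$ and $w_k\le M/8$, so
$$\sum_{j=5}^kw_j\ge\frac{3M}8,\qquad\sum_{j>k}w_j\ge\frac{3M}8.\tag{5}$$

*Columns up to $k$.* By (5), some $j_*\in[5,k]$ satisfies $j_*b_{j_*}\ge cM/\log^{3/2}k$. Apply Lemma 3.2 to the first $5q$ columns, with $q=\lfloor j_*/5\rfloor$. This gives
$$\mathbb E\|\mathcal J(\rho_0)\|_F^2\le Cn\,(n/M)^4\,k^{0.4}\log^6k.\tag{6}$$

*Columns beyond $k$.* Keep those with $w_j\ge M/(8s)$. Their $w_j$ sum to at least $M/4$. Apply Lemma 3.3 independently to each, with
$$R_j=\sqrt{\log2j},\qquad d_j=\lceil4352\,nw_j/M\rceil.$$
The hypotheses hold because $d_j\ge544\log p$, $b_jh_j\asymp M/n$, and
$$nh_j\phi(R_j)\ge\frac{cM}{b_j\sqrt j}\ge c\sqrt k.$$
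Dividing by $b_j$, we obtain $\Pi_j$-weights $\rho_j$ for $b_jZ_{\cdot j}$ with $\mathcal J(\rho_j)\preceq\mu\Pi_j$, where $\mu=Cn^2/M^2$. The projections have diagonal entries at most $\eta=C/\sqrt k$ and total expected rank at least $272n$.

*Combination.* Let $\mathcal F$ join these independent σ-fields, and put $H=I+\mathcal J(\rho_0)/\mu$. By (6), $\mathbb E\|H\|_F^2\le Cnk^{0.4}\log^6k\le n/(24\eta)$ for large $k$, so Lemma 3.4 applies. The vector
$$\rho=G\Big(H^{-1}\rho_0+\sum_j\rho_j\Big)$$
is a weight for $V$, because $G(H^{-1}+\sum_j\Pi_j)=I$. Its summands are conditionally independent and centered. Therefore
$$\mathcal J(\rho)\preceq\mu\,G\Big(H^{-1}+\sum_j\Pi_j\Big)G=\mu G,$$
and $\operatorname{tr}\mathcal J(\rho)\le2\mu n$ with probability at least $3/4$. ∎

### 3.2 Proof of Theorem 2.1

Put $M=\mathcal W_3(b)$, $\tau=\sigma+M/n$ and $X=V+\sigma\xi$, so that $Y=X+aZ_{\cdot J}$. If $\sigma\ge M/n$, let $\mathcal F$ be generated by the first $s-1$ columns and use the weight $\xi/\sigma$. Otherwise use Proposition 3.1. In both cases $X$ has a weight with $\operatorname{tr}\mathcal J(\rho)\le Cn/\tau^2$ on an $\mathcal F$-event of probability at least $3/4$. Condition on $\mathcal F$ within this event.

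Let $\zeta,\zeta'$ be independent $N_n(0,I)$ vectors and put $X_t=X+\sqrt t\,\zeta'$. For $t>0$, the gradient of the log density of $X_t$ is $-\mathbb E[\rho\mid X_t]$. Its Fisher information matrix thus has trace at most $Cn/\tau^2$. By de Bruijn's identity (Stam, 1959), the entropy $h(X_t)$ has derivative equal to half this trace. Hence
$$I(\zeta;X_t+a\zeta)=h(X_{t+a^2})-h(X_t)\le Cna^2/\tau^2.$$
Lower semicontinuity of mutual information extends the bound to $t=0$.

Now reveal $Y$ and $Z_{\cdot s},\dots,Z_{\cdot p}$. Together with $\mathcal F$, these determine all ranks. The revealed covariates are independent of $J$, so
$$I(J;Y,Z_{\cdot s},\dots,Z_{\cdot p})\le I(J,Z_{\cdot s},\dots,Z_{\cdot p};Y)=I(Z_{\cdot J};Y)\le Cna^2/\tau^2.$$
There are $p'=p-s+1\ge\max(5,\sqrt p)$ candidates. For small $c$, the last bound is at most $(\log p')/20$. Fano's inequality gives conditional error probability at least $1-1/20-\log2/\log5>1/2$. Multiplying by $3/4$ proves the theorem. ∎

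### 3.3 Construction of the selector

Normalize $\operatorname{Var}Y=1$ and let $m=\lfloor n/4\rfloor$. Take four disjoint subsamples: a *reference* sample of $m-1$ rows, and *training*, *test* and *auxiliary* samples of $m$ rows each. For a row outside the reference sample, let $r_j\in[m]$ be one plus the number of smaller reference entries in column $j$. The index $j=0$ denotes the response.

**Lemma 3.5 (Approximating one margin).** *For integers $4\le d\le m/4$ there is a fixed linear space $\mathcal V_d$ of functions on $[m]$, containing the constants and of dimension at most $C(d+\log(m/d))$, with the following property. Given a standard normal reference column and an independent standard normal $z$ of relative rank $r$, there are $g\in\mathcal V_d$ and an event $\mathcal B$ such that*
$$\mathbb P(\mathcal B)\le\frac{4d}m+Ce^{-cd},\qquad\mathbb E\big[(z-g(r))^2\mathbf 1_{\mathcal B^c}\big]\le\frac{C\log(m/d)}{md}.$$
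*The function $g$ depends only on the reference column, and $\mathcal B$ only on that column and $z$.*

For the rest of Section 3, and in the proofs of Lemmas 3.6 and 3.7, constants may depend on $K$ and $\delta$, but not on $A$ or $C_1$. We first fix a small $\alpha=\alpha(\delta)\le1/16$ and then take $A$ large.

**Step 1: classification.** Let $|T|\le s$ and $1\le N\le\alpha m$. The *bin* of a row is $\lceil Nr_0/m\rceil$. A *$(T,N)$-classifier* assigns the label $\ell\in[N]$ when
$$t_{\ell-1}<\sum_{j\in T'}g_j(r_j)\le t_\ell.$$
Its parameters are a subset $T'\subseteq T$, thresholds $-\infty=t_0\le\dots\le t_N=\infty$, and functions $g_j\in\mathcal V_{d_j}$, where $d_j\ge\alpha m/s$ and $\sum_jd_j\le4\alpha m$.

Let $N_T$ be the largest $N$ for which some such classifier predicts the bins of at least 70% of the training rows. The value $N=1$ always qualifies. Choose one qualifying $(T,N_T)$-classifier by a fixed rule. Conditionally on the reference and training samples, let $f_{T,\ell}$ be the density of $Y$ for a fresh row with label $\ell$. Put
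$$\tau=\sigma+\mathcal W(\beta)/n,\qquad\tau_T=\tau+\|\beta_{S\setminus T}\|_2.$$

**Lemma 3.6 (Resolution of the labels).** *With probability at least $1-\delta/2$, the reference and training samples have the following property. For every $|T|\le s$, a fresh row receives, with probability at least $1/4$, a label $\ell$ such that $\int f_{T,\ell}^2\ge c/\tau_T$.*

**Step 2: matching.** Pair the test rows within each label, in order of index. Define $\varepsilon\in\mathbb R^m$ by $\varepsilon_i=\operatorname{sign}(Y_i-Y_{i'})$ if $i$ is paired with $i'$, and $\varepsilon_i=0$ if $i$ is unpaired.

**Step 3: testing.** Let $Z$ and $Z'$ be the latent test and auxiliary designs. Form $\widehat Z$ and $\widehat Z'$ by replacing each entry of within-sample rank $r$ by the mean of the $r$th of $m$ standard normal order statistics. With $+$ denoting the pseudoinverse, put
$$x=\widehat Z'_T(\widehat Z_T'^\top\widehat Z'_T)^+\widehat Z_T^\top\varepsilon,\qquad L_T=\widehat Z^\top\varepsilon-\widehat Z'^\top x.$$
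Accept $T$ if $\|L_T\|_\infty\le C_\star\sqrt{m\log p}$, where $C_\star$ is fixed below. Let $\widehat S$ be a smallest accepted set, or $\emptyset$ if there is none. All three steps use only ranks.

The next lemma builds on the columnwise coupling of Anonymous (2027). Separating the extreme ranks avoids a $\log\log n$ loss.

**Lemma 3.7 (Score errors).** *There is a decomposition $\widehat Z-Z=E^\circ+E^\bullet$ with these properties.*

*(i) For each fixed $2s$-sparse $v$ with $\|v\|_2\le K$, and each $t\ge\log p$,*
$$\mathbb P(\|E^\circ v\|_2>C\sqrt t)\le e^{-t}.$$

*(ii) With probability at least $1-\delta/8$, we have $\sum_j\|E^\bullet_{\cdot j}\|_{4/3}\le Cm^{1/4}p^{-1/2}$, and the singular values of $\widehat Z_T/\sqrt m$ lie in $[1/C,C]$ for all $1\le|T|\le s$.*

### 3.4 Proof of Theorem 2.2

Work on the event of Lemma 3.6 and on the events of Lemma 3.7(ii) for both designs.

*Reduction to a sum over pairs.* Fix $T$ and an $s$-sparse unit vector $u$ supported outside $T$. Define $v$ by $v_{T^c}=u_{T^c}$ and $v_T=-\Sigma_{TT}^{-1}(\Sigma u)_T$. Then $W=Zv$ is independent of $Z_T$. By (3), its entries have variance $\omega^2\in[1/K,K]$, and $\|v\|_2\le K$. Since $L_T$ vanishes on $T$,
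$$u^\top L_T=v^\top L_T=\varepsilon^\top W-x^\top Z'v+\varepsilon^\top(\widehat Z-Z)v-x^\top(\widehat Z'-Z')v.\tag{7}$$

The singular value bounds give $x=\widehat Z'_Ty$ with $\|y\|_2\le C$. Each score column has $\ell_4$ norm at most $(3m)^{1/4}$, by Jensen's inequality. Thus $x$ and $\varepsilon$ have $\ell_2$ norm at most $C\sqrt m$ and $\ell_4$ norm at most $C\sqrt s\,m^{1/4}$. By Hölder's inequality, the $E^\bullet$ parts of (7) are at most $C\sqrt m$. Lemma 3.7(i) controls the $E^\circ$ parts. The vector $Z'v\sim N_m(0,\omega^2I)$ is independent of $x$, so a Gaussian tail bound controls $x^\top Z'v$.

The remaining term is
$$\varepsilon^\top W=\sum_{\text{pairs}}\operatorname{sign}(Y_i-Y_{i'})(W_i-W_{i'}).$$
Condition on the reference sample, the training sample and the test labels. The summands are then independent, and $W_i-W_{i'}\sim N(0,2\omega^2)$, so they are sub-Gaussian. Let $\mu_{T,u}$ be the conditional mean of their sum. For $t\ge\log p$, outside a further event of probability $Ce^{-t}$,
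$$|u^\top L_T-\mu_{T,u}|\le C\sqrt{mt}.\tag{8}$$

We use (8) for two families:

- $T=S$ and $u=e_j$, $j\notin S$. Here put $k=1$.
- $T\ne S$ with $|T|\le|S|$, and $u=\beta_{S\setminus T}/\|\beta_{S\setminus T}\|_2$. Here put $k=|S\setminus T|\ge1$.

In the second family $|T\setminus S|\le k$, so there are at most $p^{3k}$ sets for each $k$. Taking $t=Ck\log p$ makes (8) hold for both families outside an event of probability $\delta/8$.

*The true support is accepted.* When $T=S$, the vector $W$ is independent of $(Y,Z_S)$, so $\mu_{S,e_j}=0$. Thus $\|L_S\|_\infty\le C\sqrt{m\log p}$. This fixes $C_\star$.

*Its competitors are rejected.* In the second family put $\gamma=\|\beta_{S\setminus T}\|_2$. Then $Y-\gamma W$ and the labels are jointly independent of $W$. For a pair with label $\ell$, the density of $Y_i-Y_{i'}$ at zero is $\int f_{T,\ell}^2$. Gaussian integration by parts in $W_i-W_{i'}$ therefore gives
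$$\mathbb E\big[\operatorname{sign}(Y_i-Y_{i'})(W_i-W_{i'})\mid\ell\big]=4\omega^2\gamma\int f_{T,\ell}^2\ \ge0.\tag{9}$$

By Hoeffding's inequality, outside an event of probability $(p+1)^se^{-cm}\le\delta/8$, every $T$ has at least $m/5$ test rows with labels as in Lemma 3.6. At most $\alpha m$ rows are unpaired, so at least $m/20$ pairs carry such labels. Hence $\mu_{T,u}\ge cm\gamma/(\tau+\gamma)$. By (4) and $n\ge As\log p$,
$$\frac\gamma{\tau+\gamma}\ge\frac12\min\Big(1,\frac\gamma\tau\Big)\ge\frac12\min(\sqrt A,C_1)\sqrt{\frac{k\log p}n}.$$
Since $u^\top L_T\le\sqrt k\,\|L_T\|_\infty$, (8) yields
$$\|L_T\|_\infty\ge\big(c\min(\sqrt A,C_1)-C\big)\sqrt{m\log p}.$$
For large $A$ and $C_1$, every such $T$ is rejected, so $\widehat S=S$. The exceptional probabilities sum to at most $\delta$. ∎

## 4 Applications

### 4.1 Targets of bounded $\ell_1$ norm

Let $\Theta(a)$ consist of the models (1) that satisfy (3), with $\operatorname{Var}Y=1$, noise level at most $\sigma$, $\|\beta\|_0\le s$, $\|\beta\|_1\le B$ and $\min_{j\in S}|\beta_j|\ge a$. Let $a^*$ be the infimum of the $a$ for which some rank-based selector has error probability at most $1/4$ throughout $\Theta(a)$.

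**Corollary 4.1 (Minimax signal strength).** *Let $s\ge4$, $p\ge2s$, $n\ge As\log p$, $2\le B\le\sqrt s$ and $0\le\sigma\le1/2$. With $A$ and the implied constants depending only on $K$,*
$$a^*\asymp\Big(\sigma+\frac{B\sqrt{\log s}}n\Big)\sqrt{\frac{\log p}n}.$$

*Proof.* The upper bound follows from Theorem 2.2 and $\mathcal W(\beta)\le B\sqrt{\log2s}$. For the lower bound, apply Theorem 2.1 twice, choosing $b_1$ to make $\operatorname{Var}Y=1$.

First take noise level $\sigma$, $b_2=\dots=b_{s-1}=0$ and $a=c\sigma\sqrt{\log p/n}$. Next take no noise and $b_2=\dots=b_{s-1}=B/(4s)$, so that $\mathcal W_3(b)\ge cB\sqrt{\log s}$, and let $a=c'B\sqrt{\log s\log p}/n^{3/2}$. In both cases $b_1$ is the largest coefficient, every nonzero $b_j$ is at least $a$, and $\|\beta\|_1\le1+B/4+1/2\le B$. Thus both families lie in $\Theta(a)$. ∎

On this class, ranks attain the latent-data order $\sigma\sqrt{\log p/n}$ exactly when $\sigma\gtrsim B\sqrt{\log s}/n$. The dependence on $B$ can be removed from the usual estimation rate (Zhao, 2026), but it cannot be removed from the selection threshold.

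### 4.2 Normal-score least squares

Normal scores replace rank $r$ by $Q(r/(n+1))$.

**Proposition 4.2 (Error of normal scores).** *Let $p=3$, $\Sigma=I_3$ and $Y=(Z_1+Z_2)/\sqrt2$. Let $\widehat\beta$ be the least-squares coefficient vector computed from the normal scores. Then*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P(|\widehat\beta_3|\le\epsilon/n)=0.$$

The irrelevant covariate thus receives a coefficient of order at least $1/n$. By Theorem 2.2, the same ranks distinguish $\beta_3=0$ from $|\beta_3|\ge Cn^{-3/2}$ with error probability at most $1/4$. The proof is in Appendix C.

## 5 Discussion

A max-norm comparison with the latent sample correlation matrix works at scale $1/n$. In a nearly deterministic regression, the ranks contain finer information, because the regression relation helps to determine the margins. The quantity $\mathcal W(\beta)/n$ measures where this information runs out.

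Our thresholds are sharp up to constants at a fixed error probability. The selector uses exhaustive search, and we do not know whether polynomial time suffices. When the coefficients beyond the two largest have negligible total size, Theorems 2.1 and 2.2 need not match, and we do not determine the threshold there.

## A Proofs for Section 3.1

*Proof of Lemma 3.2.* Split the columns into $g$ groups of size $q$, and fix a row $i$. In group $l$, select the column $j_l$ in which row $i$ has the smallest rank, breaking ties by index. Let $z_l=Z_{ij_l}$, and let $\Delta_l$ be its distance to the nearest other entry of that column. Put $\Delta=\sum_l\Delta_l$ and $\lambda_l=\Delta_l/\Delta$.

Given the ranks and all other entries, $z_l$ is a standard normal variable restricted to an interval. As a function of $z_l$, the ratio $\lambda_l$ is bounded and Lipschitz, and it vanishes at the finite endpoints. Writing $b_j$ for the coefficients of $V_0$, define
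$$\rho_{0,i}=\sum_{l=1}^g\frac1{b_{j_l}}\Big(z_l\lambda_l-\frac{\partial\lambda_l}{\partial z_l}\Big),\qquad\text{so that}\qquad|\rho_{0,i}|\le\frac1{b_*}\Big(\max_j|Z_{ij}|+\frac g\Delta\Big).$$
Let $\mathcal G_i$ be generated by the ranks and the rows other than $i$. Integration by parts and $\sum_l\lambda_l=1$ give
$$\mathbb E[\partial_if(V_0)\mid\mathcal G_i]=\mathbb E[\rho_{0,i}f(V_0)\mid\mathcal G_i].\tag{10}$$

*Moments.* A column in which row $i$ has rank $r$ is selected with conditional probability at most $e^{-(q-1)(r-1)/n}$. Condition on the entry $z$ of row $i$ and on one other entry. Then $r-1$ dominates a $\operatorname{Bin}(n-2,\Phi(z))$ variable, so this bound has mean at most $Ce^{-q\Phi(z)/8}$. For $t\le1$, the other entry lies within $t$ of $z$ with probability at most $2t\phi(z)e^{|z|}\le Ct\Phi(z)^{0.9}$. Summing over the $q$ columns and the other rows gives
$$\mathbb P(\Delta_l\le t)\le Cqnt\int_0^1u^{0.9}e^{-qu/8}\,du\le Cntq^{-0.9}.$$
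The final bound is trivial for $t>1$.

The groups are independent, so $\mathbb P(\Delta\le t)\le(Cntq^{-0.9})^g$. Integration gives $\|1/\Delta\|_{L^{g-1}}\le Cnq^{-0.9}$. Also $\|\max_j|Z_{ij}|\|_{L^4}\le C\sqrt{\log2q}\le Cnq^{-0.9}$. Thus $\|\rho_{0,i}\|_{L^{g-1}}\le C\theta$. This justifies (10) and settles the case $g=3$.

*Off-diagonal entries.* Given the ranks, $\rho_{0,i}$ involves only row $i$ and its at most $2g$ neighbors in the selected columns. For any other row $i'$ it is $\mathcal G_{i'}$-measurable, and $\mathbb E[\rho_{0,i'}\mid\mathcal G_{i'}]=0$ by (10). Each row of $\mathcal J(\rho_0)$ therefore has at most $2g+1$ nonzero entries. For $g=5$, the inequality $\mathcal J_{ii'}^2\le(\mathcal J_{ii}^2+\mathcal J_{i'i'}^2)/2$ gives
$$\mathbb E\|\mathcal J(\rho_0)\|_F^2\le11\sum_i\mathbb E\rho_{0,i}^4\le Cn\theta^4.\qquad∎$$

*Proof of Lemma 3.3.* Divide $[0,R]$ into intervals $I_1,\dots,I_d$ of length $h$. Put $\psi_l(x)=\operatorname{dist}(x,I_l^c)$ and $m_l=n\mathbb P(z_1\in I_l)\ge m_0$. Draw $\theta_1,\dots,\theta_d$ independently of each other and of $z$, with density $\varpi(\theta)=2\cos^2(\pi\theta)$ on $[-1/2,1/2]$. The map
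$$F_\theta(x)=x+\sum_l\theta_l\psi_l(x)$$
fixes the endpoints of the intervals and has slopes in $[1/2,3/2]$. Let $X_i=F_\theta^{-1}(z_i)$ and take the σ-field generated by $X$. It contains the ranks. Moreover $z=X+\sum_l\theta_lu_l$, where the vectors $u_l=(\psi_l(X_i))_i$ have disjoint supports.

The joint density of $(\theta,X)$ is $\prod_l\varpi(\theta_l)\prod_i\phi(F_\theta(X_i))F_\theta'(X_i)$. Given $X$, the $\theta_l$ are thus independent, with densities vanishing at $\pm1/2$. Their negative log derivatives are
$$\varrho_l=-\frac{\varpi'(\theta_l)}{\varpi(\theta_l)}+\sum_i\Big(z_i\psi_l(X_i)-\frac{\psi_l'(X_i)}{F_\theta'(X_i)}\Big).$$
Integration by parts gives $\mathbb E[u_l^\top\nabla f(z)\mid X]=\mathbb E[\varrho_lf(z)\mid X]$.

Given $\theta$, the summands in $\varrho_l$ are independent, and they are centered by Gaussian integration by parts. They vanish unless $z_i\in I_l$, and they are bounded by $3$ because $Rh\le1$. Hence $\mathbb E\varrho_l^2\le4\pi^2+9m_l$.

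We also have $\psi_l(X_i)\ge\frac23\psi_l(z_i)$. Since $\phi$ varies by at most a factor $e$ on $I_l$, the number of $z_i$ in the middle half of $I_l$ is binomial with mean at least $m_l/(2e)$. By the inequalities of Markov and Chebyshev, each $l$ satisfies, with probability at least $1/2$,
$$\mathbb E[\varrho_l^2\mid X]\le Cm_l\qquad\text{and}\qquad\|u_l\|_2^2\ge ch^2m_l.$$
Summing over these $l$, put
$$\Pi^0=\sum_l\frac{u_lu_l^\top}{\|u_l\|_2^2},\qquad\rho^0=\sum_l\frac{\varrho_lu_l}{\|u_l\|_2^2}.$$
Then $\rho^0$ is a $\Pi^0$-weight, $\mathcal J(\rho^0)\preceq Ch^{-2}\Pi^0$ and $\Pi^0_{ii}\le C/m_0$. Let $\Pi$ project onto $\operatorname{range}(\Pi^0)\cap\mathbf 1^\perp$, and set $\rho=\Pi\rho^0$. The expected rank of $\Pi$ is at least $d/2-1\ge d/4$. The construction commutes with permutations of the rows, which gives the invariance. ∎

*Proof of Lemma 3.4.* Let $G_j=(G^{-1}-\Pi_j)^{-1}$. It is independent of $\Pi_j$, and $G\preceq G_j\preceq H$. With $P=I-\mathbf 1\mathbf 1^\top/n$, put $\bar G_j=PG_jP$ and $\gamma_j=\operatorname{tr}\bar G_j/n$. Write $\Pi_j=UU^\top$, where $U$ has $r$ orthonormal columns, and set $D_j=U^\top G_jU=U^\top\bar G_jU$. The Woodbury identity gives
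$$n\ge\sum_j\operatorname{tr}(G\Pi_j)=\sum_j\operatorname{tr}\{D_j(I+D_j)^{-1}\}.\tag{11}$$

By invariance, we may take the rows of $U$ to be $u_{\pi(1)},\dots,u_{\pi(n)}$ for an independent uniform permutation $\pi$. Here $\sum_iu_i=0$ and $\|u_i\|_2^2\le\eta$. Let $\mathbb E_\pi$ average over $\pi$ alone, and suppose $r\ge1$. Since $\mathbb E_\pi\Pi_j=rP/(n-1)$,
$$r\gamma_j\le\mathbb E_\pi\operatorname{tr}D_j\le2r\gamma_j.$$

For the second moment we compare with sampling with replacement, in the spirit of Hoeffding (1963). Draw $I_1,\dots,I_n$ independently and uniformly from $[n]$. Keep one randomly chosen occurrence of each value drawn, and assign the unused values at random to the remaining positions. This produces a uniform permutation $\pi$. By symmetry, given $\pi$, we have $I_i=\pi(i)$ with probability $1-(1-1/n)^n$, and the other values are equally likely. The matrix $\widetilde U$ with rows $u_{I_i}$ therefore satisfies
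$$\mathbb E[\widetilde U\mid\pi]=\kappa U,\qquad\kappa=1-(1-1/n)^{n-1}\ge1/2.$$

The function $U\mapsto\operatorname{tr}\{(U^\top\bar G_jU)^2\}$ is convex, being the fourth power of the Schatten 4-norm of $\bar G_j^{1/2}U$. The rows of $\widetilde U$ are independent and centered, with covariance $I_r/n$. Apply Jensen's inequality and expand. Only the three pairings of the four row indices and the diagonal terms survive, so
$$\mathbb E_\pi\operatorname{tr}D_j^2\le16\Big\{r\gamma_j^2+\|\bar G_j\|_F^2\Big(\frac r{n^2}+\frac{r^2}{n^2}+\frac{\eta r}n\Big)\Big\}\le16r\Big(\gamma_j^2+\frac{3\eta\|H\|_F^2}n\Big).$$
The last step uses $1\le r\le\eta n$.

Let $\Omega=\{3\eta\|H\|_F^2\le n\}$, so that $\mathbb P(\Omega)\ge7/8$. On $\Omega\cap\{\gamma_j\ge1\}$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\pi\operatorname{tr}\{D_j(I+D_j)^{-1}\}\ge\frac{(\mathbb E_\pi\operatorname{tr}D_j)^2}{\mathbb E_\pi\operatorname{tr}(D_j+D_j^2)}\ge\frac r{34}.$$
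The lower bound $r/34$ also holds for $r=0$. The event $\Omega\cap\{\gamma_j\ge1\}$ is independent of $\Pi_j$. Taking expectations in (11), we find a $j$ for which it has probability at most $34/272=1/8$. Thus, with probability at least $3/4$, both $\Omega$ and $\gamma_j<1$ hold. Since $\eta\ge1/n$, we then have
$$\operatorname{tr}G\le\operatorname{tr}G_j\le n\gamma_j+\|H\|_F\le2n.\qquad∎$$

## B Proofs for Section 3.3

We use Theorem 1(i) of Chen et al. (2015). If standard Gaussian vectors $X_j$ are jointly Gaussian with joint covariance at most $KI$, then for nonnegative $f_j$,
$$\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^K\big)^{1/K}.\tag{12}$$
Taking $f_j=e^{th_j}$ with $h_j$ bounded, and expanding at $t=0$, gives
$$\operatorname{Var}\sum_jh_j(X_j)\le K\sum_j\operatorname{Var}h_j(X_j).\tag{13}$$

*Proof of Lemma 3.5.* Put $u_r=r/(m+1)$ and $L=\lfloor\log_2(m/d)\rfloor$. For $1\le l\le L$, let shell $l$ consist of the ranks with $2^{-l-1}<\min(u_r,1-u_r)\le2^{-l}$. At most $4d$ ranks lie in no shell.

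Each shell consists of at most two intervals. Cut each interval into consecutive blocks of length $\lceil2^{-l}m\sqrt{lL}/d\rceil$, allowing a shorter last block. The quantity inside the ceiling is at least one. The number of blocks is at most
$$C\sum_{l\le L}\big(1+d/\sqrt{lL}\big)\le C(L+d).$$
Let $\mathcal V_d$ be spanned by the constants, the block indicators and $r\mapsto Q(u_r)$.

Pool $z$ with the reference column and write the order statistics as $Q(U_{(1)})<\dots<Q(U_{(m)})$. The rank $r$ of $z$ is uniform and independent of them. On a block starting at $k+1$, define
$$g(r)=z^{\rm ref}_{(k)}+Q(u_r)-Q(u_k),$$
where $z^{\rm ref}_{(k)}$ is the $k$th reference order statistic. Outside the shells put $g(r)=Q(u_r)$. If $r$ falls in this block, then $k<r$, so $z^{\rm ref}_{(k)}=Q(U_{(k)})$.

Condition on $r$ in shell $l$, and put $u=2^{-l}\ge d/m$ and $\Delta_t=U_{(t)}-u_t$. For $t\in\{k,r\}$ we have $\min(u_t,1-u_t)\in[u/4,2u]$. Let $\mathcal B$ be the event that $r$ lies in no shell or that $\max(|\Delta_k|,|\Delta_r|)>u/8$. Bernstein's inequality for binomial counts bounds the probability of the second possibility by $Ce^{-cum}\le Ce^{-cd}$.

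On $[u/8,1-u/8]$, Mills' ratio gives $Q'\le C/(u\sqrt l)$ and $|Q''|=|Q|Q'^2\le C/(u^2\sqrt l)$. In $Q(u_r)-Q(u_k)$, first shift both arguments by $\Delta_k$, and then shift the first by $\Delta_r-\Delta_k$. Outside $\mathcal B$, this yields
$$|z-g(r)|\le\frac C{u\sqrt l}\Big(|\Delta_r-\Delta_k|+\frac{r-k}{mu}|\Delta_k|\Big).$$
The beta variance formula gives $\mathbb E(\Delta_r-\Delta_k)^2\le(r-k)/m^2$ and $\mathbb E\Delta_k^2\le2u/m$. Since $r-k\le Cum$ and $r-k\le2um\sqrt{lL}/d$,
$$\mathbb E\big[(z-g(r))^2\mathbf 1_{\mathcal B^c}\mid r\big]\le\frac{C(r-k)}{m^2u^2l}\le\frac C{mdu}\sqrt{\frac Ll}.$$
Shell $l$ has probability at most $Cu$. Summing over $l\le L$ gives $CL/(md)$. ∎

*Proof of Lemma 3.6.* Index $S$ so that $|\beta_1|\ge|\beta_2|\ge\cdots$. Put $w_j=|\beta_j|\sqrt{\log2j}$ and
$$d_j=\Big\lceil\alpha m\Big(\frac{w_j}{\mathcal W(\beta)}+\frac1{j^2}+\frac1s\Big)\Big\rceil.$$
For large $A$, we have $d_j\ge4$ and $\sum_jd_j\le4\alpha m$. Also $\log(m/d_j)\le C\log2j$. For a fresh row, take $g_j$ and $\mathcal B_j$ from Lemma 3.5, and let $h_j=(Z_j-g_j(r_j))\mathbf 1_{\mathcal B_j^c}$. Then
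$$\sum_j\mathbb P(\mathcal B_j)\le16\alpha+Cse^{-c\alpha m/s},\qquad\sum_j\beta_j^2\,\mathbb Eh_j^2\le C\sum_j\frac{w_j^2}{md_j}\le\frac{C\mathcal W(\beta)^2}{n^2}.$$

Write $\mathbb P_0$ and $\mathbb E_0$ for conditioning on the reference sample. The probabilities $\mathbb P_0(r_0=r)$ are uniform spacings, so their squares have expected sum $2/(m+1)$. For small $\alpha$ and large $A$, Markov's inequality gives, with probability at least $1-3\delta/8$,
$$\sum_j\mathbb P_0(\mathcal B_j)\le0.1,\qquad\sum_j\beta_j^2\,\mathbb E_0h_j^2\le C\tau^2,\qquad\sum_r\mathbb P_0(r_0=r)^2\le\frac Cm.\tag{14}$$

*Uniform convergence.* There are at most $(p+1)^s2^{4\alpha m}m$ choices of $(T',(d_j),N)$. For large $A$, every admissible $d_j$ satisfies $\log(m/d_j)\le\log(s/\alpha)\le d_j$. Each choice thus has at most $D=C\alpha m$ real parameters, with $C$ universal. Whether a row is classified correctly depends on the signs of two linear forms in these parameters. By Sauer's lemma, each choice produces at most $(2em/D)^D$ patterns of correct classifications on $m$ rows.

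The shatter coefficient $\mathcal S$ of the whole class therefore satisfies $\log\mathcal S\le C\alpha\log(1/\alpha)m$, again with $C$ universal. By the inequality of Vapnik & Chervonenkis (1971), all training and true accuracies differ by at most $0.1$, except with probability $8\mathcal Se^{-m/3200}$. This is at most $\delta/8$ for small $\alpha$ and large $A$. Work on this event and on (14).

*Many bins can be predicted.* Fix $T$ and $N$. The bins are intervals of $Y$. Use their endpoints as thresholds, and use the index $\sum_{j\in T\cap S}\beta_j\{g_j(r_j)+\mathbb E_0h_j\}$. Outside $\bigcup_j\mathcal B_j$, the response minus this index equals
$$\sigma\xi+\sum_{j\in S\setminus T}\beta_jZ_j+\sum_{j\in T\cap S}\beta_j(h_j-\mathbb E_0h_j).$$
By (3), (13) and (14), this variable has conditional mean square at most $C\tau_T^2$. Its absolute value is thus at most $C'\tau_T$ with probability at least $0.95$. The response lies within $C'\tau_T$ of a threshold with probability at most $(N-1)C'\tau_T$. Hence the classifier has true accuracy at least $0.8$, and training accuracy at least $0.7$, whenever $N-1\le c/\tau_T$.

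Since $1\le\sigma+\|\beta\|_1$, we have $\tau_T\ge c/n$. The cap $N\le\alpha m$ therefore changes only the constant, and $N_T\ge c/\tau_T$.

*Labels concentrate the response.* The selected classifier has true accuracy at least $0.6$. Each bin contains at most $2m/N_T$ values of $r_0$. By (14) and Cauchy–Schwarz, the squared bin probabilities sum to at most $C/N_T$. So, for a large $C'$, the bins of probability above $C'/N_T$ have total probability at most $0.05$.

Let $I_\ell$ be empty for these bins, and otherwise let it be bin $\ell$ intersected with $[-2,2]$. Its length is at most $C/N_T$. Since $\mathbb P(|Y|>2)<0.05$, a fresh response lies in the interval of its label with probability at least $1/2$. The labels with $\int_{I_\ell}f_{T,\ell}\ge1/4$ therefore have total probability at least $1/4$. For each of them, Cauchy–Schwarz gives
$$\int f_{T,\ell}^2\ge\frac1{16|I_\ell|}\ge cN_T\ge\frac c{\tau_T}.\qquad∎$$

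*Proof of Lemma 3.7.* Put $\bar r=\min(r,m+1-r)$. Since $Q'(u)\le C/\{u(1-u)\}$, the function $Q(u)$ is Lipschitz in $\log\{u/(1-u)\}$. At the $r$th uniform order statistic, this logit is a difference of logarithms of independent gamma variables with shapes $r$ and $m+1-r$. Hence the $r$th normal order statistic has variance at most $C/\bar r$.

Let $E^\bullet$ retain the entries of $\widehat Z-Z$ whose ranks satisfy $\bar r\le m/p^6$, and let $E^\circ$ retain the others. Summing the variance bound gives
$$\mathbb E\|E^\circ_{\cdot j}\|_2^2\le C\log p,\qquad\mathbb E\|E^\bullet_{\cdot j}\|_{4/3}\le C\Big(\sum_{r\le m/p^6}r^{-2/3}\Big)^{3/4}\le Cm^{1/4}p^{-3/2}.$$

*Part (ii).* Markov's inequality gives the first claim. Sorting is 1-Lipschitz, so $\|\widehat Z_{\cdot j}-Z_{\cdot j}\|_2$ and $\|E^\circ_{\cdot j}\|_2$ are 1-Lipschitz functions of $Z_{\cdot j}$. Gaussian concentration gives $\max_j\|\widehat Z_{\cdot j}-Z_{\cdot j}\|_2^2\le C\log(mp)$ with probability at least $1-\delta/32$. Then
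$$\|\widehat Z_T-Z_T\|_{\rm op}^2\le Cs\log(mp)\le Cs\{2\log p+\log(m/s)\},$$
which is an arbitrarily small fraction of $m$ for large $A$.

The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Taking $t=\sqrt m/4$, a union bound over $T$ and (3) complete the proof of (ii).

*Part (i).* Let $F=E^\circ_{\cdot j}$. Given its ranks, $Z_{\cdot j}$ is a standard Gaussian vector restricted to a convex cone, with mean $\widehat Z_{\cdot j}$. Every exponential tilt of this law has covariance at most $I$ (Brascamp & Lieb, 1976). Given the ranks, $F$ is a fixed coordinate projection of $\widehat Z_{\cdot j}-Z_{\cdot j}$. These facts and Gaussian concentration of $\|F\|_2$ give, respectively,
$$\mathbb Ee^{\langle y,F\rangle}\le e^{\|y\|_2^2/2},\qquad\mathbb Ee^{\|F\|_2^2/8}\le p^C.$$

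By scaling, assume $\|v\|_2\le1$. Let $F_j$ be independent copies of $F$. For $0<\lambda\le1/16$, the inequalities of Cauchy–Schwarz and Jensen give
$$\mathbb E\exp(\lambda\|y+v_jF_j\|_2^2)\le p^{Cv_j^2}\exp\{(\lambda+4\lambda^2v_j^2)\|y\|_2^2\}.$$
Start at $\lambda=1/32$ and integrate out one $F_j$ at a time. The increments of $\lambda$ total at most $1/64$, so $\lambda$ stays below $1/16$. Hence
$$\mathbb E\exp\Big(\frac1{32}\Big\|\sum_jv_jF_j\Big\|_2^2\Big)\le p^C.$$

To return to dependent columns, let $\zeta\sim N_m(0,I)$ be independent of everything else. Apply (12) conditionally on $\zeta$, and then Jensen's inequality:
$$\mathbb E\exp\frac{\|E^\circ v\|_2^2}{32K^2}=\mathbb E\exp\frac{\langle\zeta,E^\circ v\rangle}{4K}\le\Big(\mathbb E\exp\frac{\langle\zeta,\sum_jv_jF_j\rangle}4\Big)^{1/K}\le p^C.$$
Markov's inequality proves (i). ∎

## C Proof for Section 4.2

*Proof of Proposition 4.2.* Let $y,z_1,z_2,z_3$ be the normal-score columns. Let $F=\hat b_1z_1+\hat b_2z_2$ be the projection of $y$ onto the span of $z_1,z_2$, and put $e=y-F$. Normal-score correlations are consistent (Anonymous, 2027, Corollary 2.7), so $\hat b_1,\hat b_2\to2^{-1/2}$ in probability.

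By symmetry of the scores, each column and its entrywise cube sum to zero. Thus $e\perp\mathbf 1$ and
$$\sum_i(F_i^3-y_i^3)=3\hat b_1^2\hat b_2\sum_iz_{1i}^2z_{2i}+3\hat b_1\hat b_2^2\sum_iz_{1i}z_{2i}^2.\tag{15}$$
The columns $z_1,z_2$ are independent random permutations of the scores. The scores are $O(\sqrt{\log n})$, and their empirical moments converge to the normal moments. By the combinatorial central limit theorem (Hoeffding, 1951), each sum on the right is $O_{\mathbb P}(\sqrt n)$, and their total divided by $\sqrt n$ tends in law to $N(0,4)$. So (15) divided by $\sqrt n$ has a nondegenerate normal limit. By Cauchy–Schwarz, the left side of (15) has absolute value at most $\|e\|_2\,O_{\mathbb P}(\sqrt n)$. Therefore $1/\|e\|_2=O_{\mathbb P}(1)$.

The vector $z_3-Z_{\cdot3}$ is exchangeable and independent of $e$, and its expected squared norm is $O(\log\log n)$ (Anonymous, 2027, Appendix A). Its inner product with a unit vector orthogonal to $\mathbf 1$ thus has mean square $O(\log\log n/n)$. It follows that $e^\top z_3/\|e\|_2$ tends in law to $N(0,1)$. Finally, the partial regression formula gives
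$$|\widehat\beta_3|\ge\frac{|e^\top z_3|}{\|z_3\|_2^2}\ge\frac{c\,|e^\top z_3|}n.$$
Hence $1/(n|\widehat\beta_3|)=O_{\mathbb P}(1)$, as claimed. ∎
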